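# Sharp Limits on Exploration in the 2-Armed Bandit with Two Known Payoff Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 2-armed bandit in which both payoff distributions are known but their assignment to the arms is not. Macready and Wolpert gave a distribution-free bound on how much an exploratory first pull can recoup, and deduced a level of prior certainty beyond which the first pull should be greedy. We find the best possible form of both results. Let there be $m\ge2$ pulls, let $q\le 1/2$ be the prior probability that the favored arm is the worse one, and let $r=(1-q)/q$.

With equal weights on the pulls and optimal later play, exploring first raises the later expected payoff by at most $q(m-1)(1-r^{-1/(m-1)})\le q\ln r$ times the difference of the means. The first bound is attained for every $m$ and $q$.

If the weights grow by at most a factor $\gamma\ge1$ per pull, a greedy first pull is optimal for every pair of distributions whenever $r\ge\gamma^{m-1}$. The case $\gamma=1$ is Feldman's theorem. For geometric weights the threshold is exact, and its base $\gamma$ cannot be lowered even for Gaussian payoffs.

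## Contents

1. Introduction
2. Bandits and the value of exploration
3. Expected payoff for any strategy
4. How much exploration can recoup
5. Optimality of the greedy pull for growing weights
6. Gaussian payoffs
7. Previous analyses of the greedy strategy
8. Discussion and Conclusions

## 1 Introduction

A player facing a bandit can pull the arm that looks best, or can pull another arm in order to learn. One of the simplest settings for this choice has two arms and two known payoff distributions, with only the assignment in doubt. Macready and Wolpert [1] used it as a model of the tradeoff between exploration and exploitation in optimization.

Our subject is the part of their paper that holds for all distributions, Section 5.2. Let $\delta$ be the difference of the two means, and let $q\le1/2$ be the prior probability that the favored arm is the worse one. They showed that the choice of first pull changes the expected total of the other $m-1$ payoffs by at most $\delta q(m-1)$. Hence a greedy first pull is optimal when the prior odds $r=(1-q)/q$ exceed $m$. They expected these estimates to be far from tight. They also observed that greed can fail when later pulls are weighted more heavily, and left other weightings for future work.

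With equal weights, Feldman's theorem [2] already says that greed is optimal at all odds. It does not say by what margin, and it does not cover growing weights. We determine the worst case in both respects:

| Worst case over all pairs of distributions | Argument of [1] | Exact value |
|---|---|---|
| Later payoff gained by exploring first, equal weights | $\delta q(m-1)$ | $\delta q(m-1)(1-r^{-1/(m-1)})$ |
| Odds that guarantee a greedy first pull is optimal, weights $1,\gamma,\dots,\gamma^{m-1}$ with $\gamma\ge1$ | $1+\gamma+\dots+\gamma^{m-1}$ | $\gamma^{m-1}$ |

The middle entry of the second row is what the argument of [1] gives when the weights are inserted. The same family of uniform distributions is extremal in both rows.

Section 2 describes the problem informally. Section 3 fixes notation and analyzes the extremal example. Section 4 proves the first row (Theorem 1). Section 5 proves the second (Theorem 2), and extends its sufficiency part to all weights growing by at most a factor $\gamma$ per pull. Section 6 shows that for Gaussian payoffs the base $\gamma$ still cannot be lowered (Theorem 3). Section 7 compares the results with earlier work, and Section 8 lists open questions.

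The main argument is in Section 5, which can be read independently of Section 4.

## 2 Bandits and the value of exploration

In this bandit every pull gives information about both arms. Still, the two arms need not give the same kind of information.

Suppose the better distribution occasionally produces a payoff that the worse one never does, and suppose our prior favors the wrong arm. Greedy pulls then return only ordinary payoffs. Each is weak evidence against the prior, so we keep making mistakes until the odds have worn away. One pull of the other arm, however, might settle the matter at once.

The example is most damaging when the odds wear away exactly at the last pull. We will show that no pair of distributions does more for exploration, in either sense of the table.

The difficulty lies in the word "no". When the weights grow, an optimal strategy may explore repeatedly once the odds are moderate, and we have no description of how it does so. We therefore compare an arbitrary strategy with a rearrangement of itself. A potential function, built from the ladder variables of the likelihood ratio, shows that the rearrangement never loses.

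## 3 Expected payoff for any strategy

### 3.1 Notational preliminaries

The payoff distributions have densities $f$ and $g$ with respect to a common measure, and finite means $\mu_1>\mu_2$ respectively. Put $\delta=\mu_1-\mu_2$ and $\Lambda=f/g$.

The arms are $\alpha$ and $\beta$. Under hypothesis $H_1$, arm $\alpha$ has density $f$ and arm $\beta$ has density $g$. Under $H_2$ they are reversed. Payoffs are independent given the hypothesis. We write $P_1,E_1$ and $P_2,E_2$ for the corresponding probabilities and expectations.

The prior probability of $H_2$ is $q\in(0,1/2]$, so the odds on $H_1$ are $r=(1-q)/q\ge1$. A payoff $x$ multiplies the odds by $\Lambda(x)$ if it comes from $\alpha$, and by $1/\Lambda(x)$ if it comes from $\beta$. A pull is *greedy* if it selects an arm whose posterior probability of having density $f$ is at least $1/2$. Thus $\alpha$ is greedy at the start.

Put $k=m-1\ge1$ and number the pulls $t=0,\dots,k$. Pull $t$ has weight $w_t\ge0$. Strategies may use the whole past and independent randomization. A *mistake* is a pull of the arm with density $g$.

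**Definition 1** The cost of a strategy $S$ is
$$C(S)=r\,E_1\sum_{t=0}^k w_t\mathbf 1\{\text{pull }t\text{ is }\beta\}+E_2\sum_{t=0}^k w_t\mathbf 1\{\text{pull }t\text{ is }\alpha\}.$$

The expected weighted payoff is $\mu_1\sum_t w_t-\delta q\,C(S)$, so optimal strategies are those of least cost. They exist by backward induction on the odds. We call a first pull *optimal* if some optimal strategy begins with it.

### 3.2 The extremal pair

**Definition 2** Given $r>1$ and $k$, let $\theta=r^{1/k}$. The *uniform pair* has $f$ uniform on $[0,1]$ and $g$ uniform on $[0,1/\theta]$.

A payoff above $1/\theta$ reveals the hypothesis. Every other payoff has $\Lambda=1/\theta$.

**Lemma 1** *The uniform pair has the following properties.*

*(a) Suppose pulls $1,\dots,k$ are greedy, with ties going to $\alpha$. Each of them is a mistake with probability $q$ if pull $0$ is $\alpha$, and with probability $q/\theta$ if pull $0$ is $\beta$.*

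*(b) If $w_t=\gamma^t$ and $r<\gamma^k$, every optimal strategy begins with $\beta$.*

**Proof:** (a) Until the hypothesis is revealed, the odds before pull $t$ are at least $r\theta^{-t}\ge1$, so the greedy rule pulls $\alpha$. Under $H_1$ none of pulls $1,\dots,k$ is a mistake. Under $H_2$ all of them are, unless pull $0$ was $\beta$ and revealed the hypothesis. A pull of $\beta$ does so with probability $1-1/\theta$.

(b) After a revealing payoff no further mistakes need be made. Before one, the payoffs carry no information beyond the pull counts. It therefore suffices to compare words in $\alpha,\beta$, each followed until the hypothesis is revealed. After $i$ letters $\alpha$ and $j$ letters $\beta$, the letter $\alpha$ costs $\gamma^{i+j}\theta^{-j}$ and the letter $\beta$ costs $\gamma^{i+j}r\theta^{-i}$.

Note that $\theta<\gamma$. For $0\le i<k$, replacing a prefix $\alpha^i\alpha\beta$ by $\alpha^i\beta\alpha$ changes the cost by
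$$\gamma^i(1-\gamma/\theta)(r\theta^{-i}-1)<0 .$$
So a word that begins with $\alpha$ and contains a $\beta$ is strictly improved by moving its first $\beta$ to the front. Finally, replacing $\alpha^{k+1}$ by $\beta\alpha^k$ changes the cost by
$$r-1-(1-1/\theta)\sum_{t=1}^k\gamma^t=(1-1/\theta)\sum_{t=1}^k(\theta^t-\gamma^t)<0 .\qquad\square$$

## 4 How much exploration can recoup

In this section all weights equal $1$.

### 4.1 Feldman's recursion

Let $V_n(a,b)$ be the least cost of $n$ pulls when $H_1$ and $H_2$ carry weights $a,b\ge0$ in place of $r,1$. It is symmetric and homogeneous of degree one. We have $V_0=0$ and
$$V_{n+1}(a,b)=\min\Big\{b+\int V_n(af,bg),\ \ a+\int V_n(ag,bf)\Big\},$$
where the integrals run over the next payoff. The first entry corresponds to $\alpha$ and the second to $\beta$.

**Definition 3** The advantage of $\alpha$ when $n$ pulls follow is
$$D_n(a,b)=a-b+\int V_n(ag,bf)-\int V_n(af,bg).$$

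Write $D^\pm=\max(\pm D,0)$. For $n\ge1$, $V_n$ equals its $\alpha$ entry minus $D_{n-1}^-$, and also equals its $\beta$ entry minus $D_{n-1}^+$. Substitute the first expression in the first integral of Definition 3, and the second expression in the second. The immediate costs cancel. So do the two double integrals, since each represents one pull of each arm. This leaves
$$D_0=a-b,\qquad D_n(a,b)=\int D_{n-1}^+(af,bg)-\int D_{n-1}^-(ag,bf).\tag{1}$$

By induction, $D_n$ is nondecreasing in $a$ and nonincreasing in $b$. By symmetry $D_n(a,a)=0$. Hence greedy play is optimal, with any tie-breaking. This is Feldman's argument [2], in the homogeneous form of Rodman [3].

**Definition 4** The amount recouped by exploring is
$$\Gamma=E\Big[\sum_{t=1}^k p_t\ \Big|\ \text{pull }0\text{ is }\beta\Big]-E\Big[\sum_{t=1}^k p_t\ \Big|\ \text{pull }0\text{ is }\alpha\Big],$$
where $p_t$ is the payoff of pull $t$ and pulls $1,\dots,k$ are played optimally.

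Up to sign, this is the quantity bounded in [1]. By Definition 3,
$$\Gamma=\delta q\,\big(r-1-D_k(r,1)\big).\tag{2}$$

### 4.2 The worst case

Let $X_1,X_2,\dots$ be independent with density $f$. Put
$$L_j=\prod_{l\le j}\frac{g(X_l)}{f(X_l)},\qquad M_n=\max_{0\le j\le n}L_j,$$
with $L_0=1$. We write $\vee$ and $\wedge$ for maximum and minimum.

**Lemma 2** *For $a'\ge a\ge0$ and $b\ge0$,*
$$D_n^+(a',b)-D_n^+(a,b)\ \ge\ E_f\big[(a'\vee bM_n)-(a\vee bM_n)\big].$$

**Proof:** For $n=0$ the two sides are equal. For $n\ge1$, use $D_n^+(a,b)=D_n(a\vee b,b)$ and Equation (1). The term $-\int D_{n-1}^-(ag,bf)$ is nondecreasing in $a$, so we may discard its increment. By homogeneity, the left side is then at least
$$E_f\big[D_{n-1}^+(a'\vee b,\,bL_1)-D_{n-1}^+(a\vee b,\,bL_1)\big].$$
Apply the induction hypothesis to the samples $X_2,\dots,X_n$. If $M'_{n-1}$ is their running maximum, then $1\vee L_1M'_{n-1}=M_n$, which gives the claim. $\square$

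Taking $a=b=1$ and $a'=r$ yields
$$D_k(r,1)\ge r-E_f[r\wedge M_k].\tag{3}$$

The next bound is a form of the maximal inequality of Dubins and Pitman [4] and Hill and Kertz [5]. We include a short proof.

**Lemma 3** $E_f[r\wedge M_k]\le 1+k(1-r^{-1/k})$.

**Proof:** Put $Z_j=r\wedge M_j$. If $Z_j>Z_{j-1}$ then $Z_j\le L_j$. Hence
$$Z_j-Z_{j-1}\le L_j(1-Z_{j-1}/Z_j).$$
Change the sampling density from $f$ to $g$, reading $g/f=\infty$ where $f=0$. This gives
$$E_fZ_k-1\le E_g\sum_{j=1}^k(1-Z_{j-1}/Z_j).$$
The $k$ ratios have product $1/Z_k\ge1/r$. By the arithmetic-geometric mean inequality, their sum is at least $kr^{-1/k}$. $\square$

Equations (2) and (3) and Lemma 3 bound $\Gamma$ from above. Lemma 1(a) shows that the uniform pair attains the bound when $r>1$. When $r=1$, both $\Gamma$ and the bound vanish.

In the other direction, $D_k(r,1)\le D_k(r,0)=r$, so $\Gamma\ge-\delta q$. To see that this is nearly attained, let $r>1$, and take $f$ uniform on $[1-1/r,1]$ and $g$ uniform on $[0,1]$. With ties going to $\alpha$, pull $t\ge1$ is a mistake with probability $qr^{-t}$ after a first pull of $\alpha$. After a first pull of $\beta$ the probability is $qr^{-(t-1)}$. Hence $\Gamma=-\delta q(1-r^{-k})$ for this pair. We have shown the following.

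**Theorem 1** *With equal weights and $m=k+1\ge2$ pulls, every pair of payoff distributions satisfies*
$$-q\ \le\ \Gamma/\delta\ \le\ qk\,(1-r^{-1/k})\ \le\ q\ln r .$$
*The bound $qk(1-r^{-1/k})$ is attained for every $k\ge1$ and $r\ge1$. For each $r>1$, the two outer bounds are approached as $k\to\infty$.*

For a fixed prior, then, the worst case is bounded in $m$, while the estimate of [1] grows linearly. With $m=100$ and $q=0.1$, that estimate is $9.9\,\delta$ and the true worst case is about $0.22\,\delta$.

For fixed $m$ and $q\to0$ the picture is reversed. By Lemma 1(a), every later payoff, however distant, can shift by the fraction $1-r^{-1/k}\to1$ of the amount $\delta q$ allowed in [1]. So their estimate cannot be improved by any constant factor that is uniform in the prior.

## 5 Optimality of the greedy pull for growing weights

Fix $\gamma\ge1$. Until Section 5.4 we assume
$$w_t=\gamma^t,\qquad r\ge\gamma^k,\qquad f>0\text{ wherever }g>0 .$$
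The argument also covers $k=0$. Given any strategy $B$, we construct a strategy $A$ that begins with $\alpha$ and has $C(A)\le C(B)$.

### 5.1 Moving a block of pulls forward

Let $X_1,X_2,\dots$ now denote the successive payoffs of $\alpha$, and $X'_1,X'_2,\dots$ those of $\beta$. Let $Q$ be the reference law under which both sequences have density $g$. Unsubscripted expectations in this section are taken under $Q$.

**Definition 5** Put
$$Y_i=\gamma^i\prod_{l\le i}\Lambda(X_l),\qquad Y'_j=\gamma^j\prod_{l\le j}\Lambda(X'_l),\qquad N=\min\{i\ge1:Y_i<1\}.$$
For $y\ge1$ put $N_y=\min\{i\ge1:yY_i<1\}$ and
$$R_n(y)=y-E\big[yY_{N_y};\,N_y\le n\big]\ \ge0,\qquad \Psi_n=\sum_{i=0}^n\gamma^iQ(N>i).$$

Under $Q$, both $Y$ and $Y'$ are products of independent copies of a variable $\xi=\gamma\Lambda(X_1)\in(0,\infty)$ with $E\xi\le\gamma$. Under $P_1$ a factor may be infinite. If this happens before time $N$, then $N=\infty$.

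**Definition 6** Strategy $A$ first pulls $\alpha$ exactly $N$ times. It then makes the pulls of $B$ in order, omitting $B$'s first $N$ pulls of $\alpha$, whose payoffs it already knows. It stops when it has made $k+1$ pulls in all.

Let $i=i_t$ and $j=j_t$ be the numbers of pulls of $\alpha$ and $\beta$ that $B$ makes before time $t$, so $i+j=t$. Call $B$'s pull at time $t$ *early* if $i_t<N$. Whether a pull is early is determined by $B$'s history.

Strategy $A$ makes an early pull of $\alpha$ at time $i$, and an early pull of $\beta$ at time $t+N-i$ if that is at most $k$. It makes every other pull of $B$ at its original time.

**Lemma 4** *We have*
$$C(B)-C(A)\ \ge\ E\Big[\sum_{\text{early }\alpha}\gamma^{i}Y'_j+\sum_{\text{early }\beta}\gamma^{i}\gamma^{k-t}R_{k-t}(Y_i)\Big]-\Psi_k ,\tag{4}$$
*where the sums run over the early pulls of $B$ at times $t\le k$.*

**Proof:** Under $H_2$ the mistakes are the pulls of $\alpha$. The weighted mistakes of $B$ minus those of $A$ equal
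$$\sum_{\text{early }\alpha}\gamma^t-\sum_{i<N,\ i\le k}\gamma^i .$$
The second sum has expectation $\Psi_k$, because $\alpha$ has density $g$ under $P_2$. On $B$'s history at time $t$, the absolutely continuous part of $P_2$ has density $\gamma^{-j}Y'_j$ with respect to $Q$. So the first sum has $P_2$-expectation at least $E\sum_{\text{early }\alpha}\gamma^iY'_j$.

Under $H_1$ the mistakes are the pulls of $\beta$, and the difference is
$$\sum_{\text{early }\beta}\gamma^t\Big(1-\gamma^{N-i}\mathbf 1\{N-i\le k-t\}\Big).$$
Condition a term on $B$'s history at time $t$. If $Y_i=\infty$, the factor in parentheses equals $1$, and we discard the term. If $Y_i=y<\infty$, change the density of the future payoffs of $\alpha$ from $f$ to $g$. The conditional expectation of that factor becomes
$$1-E[Y_{N_y};N_y\le k-t]=R_{k-t}(y)/y .$$
On $\{Y_i<\infty\}$, the density of $P_1$ on the history is $\gamma^{-i}Y_i$. So the $P_1$-expectation of the difference is at least $E\sum_{\text{early }\beta}\gamma^jR_{k-t}(Y_i)$.

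This contribution enters the cost with the factor $r$. Since $r\gamma^j\ge\gamma^k\ge\gamma^i\gamma^{k-t}$ and $R\ge0$, the lemma follows. $\square$

It remains to show that the right side of (4) is nonnegative, however $B$ interleaves the arms.

### 5.2 Ladder variables

We use formal power series in $z$, with the convention $z^\infty=0$. We write $\preceq$ for coefficientwise inequality. Let $N^+=\min\{n\ge1:Y_n\ge1\}$. For a function $h$ on $(0,\infty)$ define
$$Th(y)=E\,h(y\xi),\qquad K^-_zh(y)=E\big[z^Nh(yY_N)\big],\qquad K_z^+h(y)=E\big[z^{N^+}h(yY_{N^+})\big],$$
and let $U_z=(I-K_z^-)^{-1}=\sum_{l\ge0}(K^-_z)^l$.

Each coefficient of these operators is multiplicative convolution with a finite positive measure of finite mean. They therefore act on functions of at most linear growth, commute, and preserve $\preceq$.

We need three classical identities for the random walk $\ln Y_n$: the Wiener-Hopf factorization and the Sparre Andersen and Spitzer-Baxter formulas [6, Sections XII.7 and XVIII.3]. They hold for every step distribution. With $\pi_n=Q(Y_n\ge1)$ and $s_n=1-E[Y_n;Y_n<1]$, they read
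$$I-zT=(I-K_z^+)(I-K_z^-),\tag{5}$$
$$G(z):=\sum_{n\ge0}Q(N>n)z^n=\frac1{1-Ez^{N^+}}=\exp\sum_{n\ge1}\frac{\pi_n}{n}z^n,\tag{6}$$
$$\varphi(z):=\frac{1-E[z^NY_N]}{1-z}=\exp\sum_{n\ge1}\frac{s_n}{n}z^n.\tag{7}$$

**Lemma 5** *Let $\iota(y)=y$, $\ h_1(y)=y\mathbf 1\{y\ge1\}$, and $\rho(z)=\varphi(z)G(\gamma z)/G(z)$. Then:*

*(a) $\varphi(z)\,U_z\iota(y)=y/(1-z)$.*

*(b) $\varphi(z)\,U_zh_1(y)=\sum_nR_n(y)z^n$ for $y\ge1$.*

*(c) $\varphi\succeq0$ and $0\preceq\rho(z)\preceq\varphi(\gamma z)$.*

*(d) For all $v,y>0$, $\ G(z)\,(I-K_z^+)[\,\cdot\wedge v\,](y)\preceq v$, where $v$ is read as a constant series.*

**Proof:** (a) This follows from $K_z^-\iota=E[z^NY_N]\,\iota$.

(b) Let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $Y$ reaches a strict new minimum. Then $N_y$ is the first $\tau_l$ with $yY_{\tau_l}<1$. Telescoping and using the Markov property at $\tau_l$,
$$y-E\big[z^{N_y}yY_{N_y}\big]=\sum_{l\ge0}E\Big[z^{\tau_l}yY_{\tau_l}-z^{\tau_{l+1}}yY_{\tau_{l+1}};\ yY_{\tau_l}\ge1\Big]=\big(1-E[z^NY_N]\big)\,U_zh_1(y).$$
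Divide by $1-z$.

(c) We have $s_n\ge \pi_n\ge0$, so $\varphi\succeq0$. By (6) and (7),
$$\rho(z)=\exp\sum_{n\ge1}\frac{s_n+(\gamma^n-1)\pi_n}{n}z^n,\qquad 0\le s_n+(\gamma^n-1)\pi_n\le\gamma^ns_n .$$
Exponentiation preserves $\preceq$ between series with nonnegative coefficients.

(d) Write $y\wedge v=v-u(y)$ with $u(y)=(v-y)^+$. By (6), $G(z)(I-K_z^+)$ fixes constants, and
$$G(z)(I-K_z^+)u(y)=u(y)+G(z)\,E\big[z^{N^+}\big(u(y)-u(yY_{N^+})\big)\big].$$
This is $\succeq0$, because $u$ is nonnegative and nonincreasing and $Y_{N^+}\ge1$. $\square$

### 5.3 A potential function

Superscripts $(1)$ and $(2)$ indicate that an operator acts on the first or the second argument of a function of $(y,y')$.

**Definition 7** Let $F(y,y')=\mathbf 1\{y\ge1\}\,(y\wedge y')$. Define $\Phi_{-1}=0$ and
$$\Phi=\sum_{n\ge0}\Phi_n(y,y')z^n=\varphi(z)\,G(\gamma z)\,U^{(1)}_{\gamma z}U^{(2)}_zF(y,y').$$

Each $\Phi_n$ is nonnegative and is at most a constant times $y\wedge y'$.

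**Lemma 6** *For $n\ge0$ we have $\Phi_n(1,1)=\Psi_n$, and $\Phi_n(y,y')=0$ if $y<1$. If $y\ge1$, then*
$$\Phi_n(y,y')\le y'+\gamma\,E\,\Phi_{n-1}(y\xi,y'),\tag{8}$$
$$\Phi_n(y,y')\le\gamma^nR_n(y)+E\,\Phi_{n-1}(y,y'\xi).\tag{9}$$

**Proof:** Apart from its identity term, $U$ evaluates a function only at strictly smaller arguments. So $\Phi$ vanishes for $y<1$. For the same reason, Lemma 5(a) gives
$$\Phi(1,1)=\varphi(z)G(\gamma z)\,U_z\iota(1)=\frac{G(\gamma z)}{1-z}=\sum_n\Psi_nz^n .$$

For (8), apply (5) with $\gamma z$ in place of $z$:
$$(I-\gamma zT^{(1)})\Phi=\varphi(z)\,U_z^{(2)}\Big[G(\gamma z)\big(I-K_{\gamma z}^{+(1)}\big)F\Big].$$
Let $y\ge1$. Since $K^+$ never decreases its argument, the indicator in $F$ equals $1$ wherever the bracket evaluates it. By Lemma 5(d), the bracket is $\preceq y'$ for every $y'$. By Lemma 5(a) and (c), the whole expression is $\preceq y'/(1-z)$. The coefficient of $z^n$ gives (8).

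For (9), apply (5) in the second argument and write $\varphi(z)G(\gamma z)=\rho(z)G(z)$:
$$(I-zT^{(2)})\Phi=\rho(z)\,U_{\gamma z}^{(1)}\Big[G(z)\big(I-K_z^{+(2)}\big)F\Big].$$
By Lemma 5(d), the bracket is $\preceq h_1(y)$ for every $y>0$. By Lemma 5(b) and (c), for $y\ge1$ the whole expression is
$$\preceq\rho(z)\,U_{\gamma z}h_1(y)\preceq\varphi(\gamma z)\,U_{\gamma z}h_1(y)=\sum_n\gamma^nR_n(y)z^n .\qquad\square$$

Now follow $B$ under $Q$, and for $t=0,\dots,k+1$ put
$$W_t=\gamma^{i_t}\,\Phi_{k-t}(Y_{i_t},Y'_{j_t})\,\mathbf 1\{i_t<N\}.$$
Then $W_0=\Psi_k$ and $W_{k+1}=0$. Let $c_t$ be the term that pull $t$ contributes to the sums in (4), or zero if the pull is not early. Conditionally on the history and on the arm chosen at time $t$,
$$W_t\le c_t+E[W_{t+1}\mid\text{history, arm}].$$
For an early pull of $\beta$ this is (9) multiplied by $\gamma^i$. For an early pull of $\alpha$ it is (8) multiplied by $\gamma^i$; here the indicator in $W_{t+1}$ is automatic, because $\Phi$ vanishes for $y<1$. For all other pulls both sides are zero.

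Summing over $t$ gives $\Psi_k\le E\sum_tc_t$. By Lemma 4, $C(A)\le C(B)$.

### 5.4 The exact threshold

We now remove the assumptions on the weights and on the supports.

Suppose only that $w_{t+1}\le\gamma w_t$ for $0\le t<k$. Then $u_t=\gamma^{-t}w_t$ is nonincreasing. With $u_{k+1}=0$,
$$w_t=\sum_{n=0}^k(u_n-u_{n+1})\,\gamma^t\mathbf 1\{t\le n\}.$$
The block length $N$ does not depend on the horizon, and $r\ge\gamma^k\ge\gamma^n$. So the same $A$ is at least as good as $B$ for each of these truncated geometric schedules. It is therefore at least as good for $w$.

For arbitrary $f$ and $g$, replace $f$ by $(1-\varepsilon)f+\varepsilon g$, which is positive wherever $g$ is. This changes the cost of every strategy by at most $\varepsilon(r+1)(k+1)\sum_tw_t$. Letting $\varepsilon\to0$ shows that the least cost among strategies beginning with $\alpha$ is the least cost overall.

Together with Lemma 1(b), this proves our main result.

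**Theorem 2** *Let $\gamma\ge1$ and let there be $m=k+1\ge2$ pulls.*

*(a) If the nonnegative weights satisfy $w_{t+1}\le\gamma w_t$ and the odds satisfy $r\ge\gamma^{m-1}$, then the greedy first pull is optimal for every pair of payoff distributions.*

*(b) If $w_t=\gamma^t$ and $1<r<\gamma^{m-1}$, there is a pair of uniform distributions for which every optimal strategy begins with the non-greedy arm.*

For $m=100$ and $\gamma=1.01$, the argument of [1] requires a prior probability above $0.994$ for the favored arm. The exact threshold is about $0.728$.

Part (a) also applies to the problem remaining at any time $t$. So some optimal strategy is greedy whenever the posterior odds on either arm are at least $\gamma^{k-t}$.

This pull-by-pull form cannot be replaced by optimality of the whole greedy strategy. Let $w_t=\gamma^t$ with $\gamma>1$, let $k\ge2$, and let $r>1$ be arbitrary. Choose $r'\in(1,\gamma^{k-1})$ and take the uniform pair for $r'$ and $k-1$. Add an atom at $-1$, of mass $\varepsilon r'/r$ to $f$ and of mass $\varepsilon$ to $g$, rescaling the rest. For small $\varepsilon$ the means keep their order, and by continuity $\beta$ is still strictly better at odds $r'$ with $k-1$ pulls to follow. The greedy strategy reaches that state with positive probability and pulls $\alpha$ there. Hence it is not optimal.

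## 6 Gaussian payoffs

The uniform pair has payoffs that reveal the hypothesis outright, which Gaussian payoffs never do. One might therefore hope for a much lower threshold in the Gaussian model of [1]. For equal variances this is right: the symmetry used in Section 5.1 of [1] makes greed optimal for any weights. We show that unequal variances restore the full exponential rate.

Let $w_t=\gamma^t$ with $\gamma>1$. Let $f$ and $g$ be Gaussian with $\mu_1>\mu_2$ and standard deviations $\sigma_1>\sigma_2$. Put
$$d=\int g\ln\frac gf=\ln\frac{\sigma_1}{\sigma_2}+\frac{\sigma_2^2+\delta^2}{2\sigma_1^2}-\frac12,\qquad d'=\int f\ln\frac fg .$$
With $s=\sigma_1^2/\sigma_2^2>1$,
$$d'-d=\frac{s-1/s}{2}-\ln s+\frac{\delta^2}{2}\Big(\frac1{\sigma_2^2}-\frac1{\sigma_1^2}\Big)>0 .$$
The parameters can be chosen to give $d$ any positive value. Assume $d<\ln\gamma$.

Suppose, for a contradiction, that for all sufficiently large $n$, arm $\alpha$ is optimal whenever $n$ pulls follow and the odds are at least $e^{dn}$. Theorem 2 covers the finitely many other $n$. So there is a constant $c$ such that, for every $k$, some optimal strategy pulls $\alpha$ at time $t$ whenever the log-odds are at least $d(k-t)+c$.

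Choose $\eta\in(0,1)$ so small that, with $\varepsilon=\eta(d'-d)/2$,
$$d+\varepsilon+\eta\ln\gamma<\ln\gamma .$$
Start at odds $r=e^{(d+\varepsilon)k}$ and let $k\to\infty$.

Under $P_2$, the log-odds after $t$ pulls of $\alpha$ are $d(k-t)+\varepsilon k+o(k)$. This holds almost surely and uniformly in $t\le k$, by the strong law of large numbers. So with probability tending to one, the optimal strategy pulls $\alpha$ throughout. Its cost is at least $(1-o(1))\gamma^k$.

Compare the following strategy. It pulls $\beta$ until time $t_1=\lfloor\eta k\rfloor$, and then pulls $\alpha$ until time $t_2=k-\lfloor\sqrt k\rfloor$. From then on it pulls the arm favored by the odds $r_{t_2}$ at time $t_2$. Summing over the three phases, its cost is at most
$$\frac{r\gamma^{t_1}+\gamma^{t_2}+\gamma^{k+1}E_2[1\wedge r_{t_2}]}{\gamma-1}.$$
For the last phase we used $rP_1(r_{t_2}<1)+P_2(r_{t_2}\ge1)=E_2[1\wedge r_{t_2}]$.

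The first two terms of the numerator are $o(\gamma^k)$. Under $P_2$,
$$\ln r_{t_2}=(d+\varepsilon)k-d'\eta k-d(1-\eta)k+o(k)=-\varepsilon k+o(k),$$
so the third term is $o(\gamma^k)$ as well. This strategy beats the optimal one for large $k$, which is the desired contradiction. We conclude:

**Theorem 3** *Let $w_t=\gamma^t$ with $\gamma>1$, and let the payoffs be Gaussian with $\mu_1>\mu_2$, $\sigma_1>\sigma_2$ and $d<\ln\gamma$. For infinitely many $m$ there are prior odds $r\ge e^{d(m-1)}$ at which every optimal strategy begins with the non-greedy arm. In particular, even for Gaussian payoffs, the threshold $\gamma^{m-1}$ of Theorem 2(a) cannot be replaced by $\theta^{m-1}$ for any $\theta<\gamma$.*

## 7 Previous analyses of the greedy strategy

Bradt, Johnson and Karlin [7] conjectured that greed is optimal in the Bernoulli version of this bandit, and Feldman [2] proved it. Feldman's theorem holds for arbitrary pairs of distributions, although [1] cites it only for Bernoulli payoffs. With equal weights it therefore contains both Theorem 1 and Theorem 2 of [1]. Summation by parts extends it to nonincreasing weights, which is the case $\gamma=1$ of our Theorem 2(a).

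Later work extended optimality of greed in other directions. Rodman [3] treated many arms. Banks and Sundaram [8] treated independent arms of two types under geometric discounting. Chen, Lin and Zhang [9] allowed a nonlinear utility of the total payoff. Katehakis, Ross and Zhao [10] treated search among infinitely many populations of two types. These papers give conditions under which greed is optimal at all odds. We know of no earlier determination of its worst-case margin, or of the odds that restore it when the weights grow.

Several of our tools are borrowed. Section 4.1 is due to Feldman and Rodman, and Lemma 3 is the inequality of [4, 5]. The new step in Section 4 is Lemma 2, which links the two. Moving a block of pulls to the front is the standard interchange idea behind the index theorem of Gittins and Jones [11]. Keener [12] used ladder variables and Spitzer series to solve the two-hypothesis bandit over an infinite horizon, with or without discounting.

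Section 5 differs from those arguments in two ways. Its block is cut by the tilted likelihood ratio $\gamma^i\prod\Lambda$. Its potential runs the two arms on different clocks, $\gamma z$ and $z$, and is compared with the true cost one coefficient at a time. This is what allows a finite horizon and growing weights.

## 8 Discussion and Conclusions

We have replaced the two distribution-free estimates of Macready and Wolpert by their exact values. With equal weights, the most that one exploratory pull can recoup grows with the logarithm of the odds and stays bounded as the number of pulls increases. With geometrically growing weights, exploration can be strictly better for some pair of distributions exactly when the odds exceed one and are below the ratio of the last weight to the first.

Several questions remain. For schedules that are not geometric, Theorem 2(a) gives a sufficient threshold that need not be exact. For Gaussian payoffs we have found the exponential rate of the worst-case threshold, but not its lower-order factors. Finally, our potential function treats a single rival arm, and we do not know whether the threshold $\gamma^{m-1}$ persists in Rodman's model with one good arm among many.

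## References

[1] W.G. Macready, D.H. Wolpert, *On 2-armed Gaussian Bandits and Optimization*, Santa Fe Institute Working Paper 1996-03-009, (1996).

[2] D. Feldman, *Ann. Math. Statist.*, **33**, 847, (1962).

[3] L. Rodman, *Ann. Probab.*, **6**, 491, (1978).

[4] L.E. Dubins, J. Pitman, *Z. Wahrsch. Verw. Gebiete*, **52**, 219, (1980).

[5] T.P. Hill, R.P. Kertz, *Trans. Amer. Math. Soc.*, **278**, 197, (1983).

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley: New York, (1971).

[7] R.N. Bradt, S.M. Johnson, S. Karlin, *Ann. Math. Statist.*, **27**, 1060, (1956).

[8] J.S. Banks, R.K. Sundaram, *J. Appl. Probab.*, **29**, 625, (1992).

[9] Z. Chen, Y. Lin, J. Zhang, *A Confirmation of a Conjecture on the Feldman's Two-armed Bandit Problem*, arXiv:2206.00821, (2022).

[10] M.N. Katehakis, S.M. Ross, T. Zhao, *Finding a Population Having the Better Distribution: Theory and Sequential Search*, arXiv:2612.41060, (2026).

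[11] J.C. Gittins, D.M. Jones, in *Progress in Statistics*, J. Gani et al. ed., North-Holland: Amsterdam, 241, (1974).

[12] R. Keener, *Ann. Statist.*, **13**, 418, (1985).
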